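\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{gs}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{\mathbf{E}}}

\begin{document}

\title{Distributed SGD with Error-Feedback, Simplified}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Phuong and Phong (2021) for dist-EF-SGD, a distributed stochastic gradient method with error-feedback on the workers and on the server. The known proof bounds the compression error by solving two nested recurrences for second moments. We bound it by one telescoping sum, using only the triangle inequality for the root-mean-square norm. The resulting error bound is smaller, and an example attains it at every step. The theorem follows for all admissible learning rates and randomized compressors, with its original constants.
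\end{abstract}

\begin{IEEEkeywords}
Distributed SGD, gradient compression, error-feedback, non-convex optimization.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Background}
In distributed stochastic gradient descent (SGD), workers and a server exchange vectors as long as the model itself. Compressing these vectors saves bandwidth. With error-feedback, a sender stores what the compression removed and adds it to its next message.

The algorithm dist-EF-SGD of Zheng et al.~\cite{Zheng}, shown as Algorithm~\ref{alg}, does this in both directions and allows the learning rate to vary. Phuong and Phong~\cite{PP} found that the error bound in~\cite{Zheng} can fail when the learning rate decreases, and they proved a replacement for the convergence theorem.

\begin{algorithm}[t]
\caption{dist-EF-SGD \cite{Zheng}}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Given:} $x_0\in\R^d$, rates $\eta_t>0$, compressor $\C$
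\State Set $\eta_{-1}=0$ and $e_{0,1}=\dots=e_{0,M}=\tilde e_0=0$
\For{$t=0,\dots,T-1$}
\State \textbf{worker $i=1,\dots,M$:}
\State \quad draw a stochastic gradient $g_{t,i}$ of $f$ at $x_t$
\State \quad $p_{t,i}=g_{t,i}+\frac{\eta_{t-1}}{\eta_t}e_{t,i}$
\State \quad send $\Delta_{t,i}=\C(p_{t,i})$, store $e_{t+1,i}=p_{t,i}-\Delta_{t,i}$
\State \textbf{server:}
\State \quad $\tilde p_t=\frac1M\sum_{i}\Delta_{t,i}+\frac{\eta_{t-1}}{\eta_t}\tilde e_t$
\State \quad send $\tilde\Delta_t=\C(\tilde p_t)$, store $\tilde e_{t+1}=\tilde p_t-\tilde\Delta_t$
\State \textbf{all workers:} $x_{t+1}=x_t-\eta_t\tilde\Delta_t$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Our contributions}
This paper gives a simpler proof of the theorem of~\cite{PP}. To state it, put
\begin{align*}
Z&=\sum_{t=0}^{T-1}\eta_t(3-2L\eta_t),\\
B&=4(f(x_0)-f^\star)+\frac{2L\sigma^2}{M}\sum_{t=0}^{T-1}\eta_t^2.
\end{align*}
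The index $o\in\{0,\dots,T-1\}$ is drawn independently of the run, with $\Pr(o=t)=\eta_t(3-2L\eta_t)/Z$. The remaining notation is in Section~\ref{prel}.

\medskip\noindent
{\bf Theorem A (Theorem 1 of \cite{PP}).}
{\it Let Assumptions \ref{a1}--\ref{a3} hold, let $\C$ be a $\delta$-compressor, and let $0<\eta_t<\frac{3}{2L}$ for $t\ge0$. Then Algorithm~\ref{alg} satisfies
\begin{align*}
\E\norm{\nabla f(x_o)}^2\le\frac BZ
&+\frac{8(1-\delta)(2-\delta)G^2L^2}{\delta Z}\sum_{t=0}^{T-1}\eta_tU_t\\
&+\frac{16(1-\delta)(2-\delta)^3G^2L^2}{\delta^2Z}\sum_{t=0}^{T-1}\eta_tV_t,
\end{align*}
where $\alpha=1-\delta/2$ and
\[
U_t=\sum_{k=0}^{t-1}\alpha^k\eta_{t-1-k}^2,\quad
V_t=\sum_{j=0}^{t-1}\alpha^{t-1-j}\sum_{k=0}^{j}\alpha^k\eta_{j-k}^2.
\]}

\noindent
We have cancelled a factor $\eta_{t-1}^2$ that appears in both numerators and denominators in~\cite{PP}.

\medskip\noindent
{\bf The known proof of Theorem A.}
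The only earlier proof we know is the one in~\cite{PP}. Its main work is to bound the stored errors. It splits the second moment of the worker errors by Young's inequality with a tuned parameter, and solves the resulting recurrence with a lemma on recurrences with variable coefficients. The solution then becomes the input of a second recurrence, for the server, which is derived and solved in the same way.

We avoid both rounds. Errors are measured in the root-mean-square norm, so no square is expanded and no parameter is tuned. Worker and server errors are also added together from the start, with a weight on the workers that grows linearly as we go back in time. This sum telescopes, and we obtain the following.

\begin{thm}[A stronger form of Theorem A]\label{main}
Put $q=\sqrt{1-\delta}$ and
\begin{equation}\label{R}
m_k=1+k(1+q),\qquad R_t=\sum_{k=1}^{t}m_kq^k\eta_{t-k}.
\end{equation}
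Under the hypotheses of Theorem A,
\begin{equation}\label{mainbound}
\E\norm{\nabla f(x_o)}^2\le\frac BZ+\frac{4G^2L^2}{Z}\sum_{t=0}^{T-1}\eta_tR_t^2,
\end{equation}
and the right-hand side is at most that of Theorem A.
\end{thm}

As a by-product, the convergence bound first stated in~\cite{Zheng} turns out to be true for monotone learning rates and for warm-up followed by decay (Corollary~\ref{uni}), although the error bound used to derive it is false.

\subsection{Paper roadmap}
Section~\ref{prel} fixes the setting. Section~\ref{secerr} bounds the error, and Section~\ref{secconv} proves Theorem~\ref{main}, and with it Theorem A. The two remarks and the corollary are not needed for the proof. No result of \cite{Zheng} or \cite{PP} is assumed.

\subsection{Related works}
For one-side compression, Stich et al.~\cite{SCJ} and Karimireddy et al.~\cite{KRSJ} include the learning rate in the stored error and run the analysis of SGD on an error-corrected iterate; see also~\cite{SK}. This is a form of the perturbed iterate method of Mania et al.~\cite{Mania}. It was carried over to two-side compression in \cite{Zheng} and~\cite{Tang}. Our Lemma~\ref{virt} is Lemma 1 of~\cite{Zheng}, and our descent inequality \eqref{descent} is the standard one, also used in~\cite{PP}. We prove both but claim neither as new.

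Bounding errors without squaring them also has precedents. Alistarh et al.~\cite[Lemma 1]{Ali} bound the error of one-side top-$K$ compression by a geometric sum of past steps, which is the closest ancestor of our Theorem~\ref{err}. Chen et al.~\cite{Chen} use a deterministic form of \eqref{two} below for a two-side version of Adam, with bounded stochastic gradients and a constant base learning rate. Bai et al.~\cite[Appendix F.6]{Bai} use the factor $\sqrt{1-\delta}$ to bound time-averaged first moments of uplink and downlink errors. None of these bounds yields Theorem A, which needs second moments under arbitrary learning rates. What we add is the joint telescoping sum, the exact weights $m_kq^k$ that it produces, and the deduction of Theorem A from them.

\section{Preliminaries}\label{prel}
We write $\norm{\cdot}$ for the Euclidean norm, and
\[
\rms{X}=\big(\E\norm{X}^2\big)^{1/2}
\]
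for the root-mean-square norm of a random vector $X$. The latter comes from the inner product $\E\langle X,Y\rangle$, so it obeys the triangle and Cauchy--Schwarz inequalities. A bar denotes an average over the workers, as in $\bar g_t=\frac1M\sum_ig_{t,i}$. The point $x_0$ and the rates $\eta_t$ are deterministic, and $\E_t$ is the expectation conditioned on everything before iteration $t$.

\subsection{Compressor and assumptions}
For $\delta\in(0,1)$, a possibly randomized map $\C:\R^d\to\R^d$ is a $\delta$-compressor if $\E\norm{\C(x)-x}^2\le(1-\delta)\norm{x}^2$ for every $x$. Each call uses fresh randomness. For a random input $X$ we therefore have
\begin{equation}\label{two}
\begin{aligned}
\rms{X-\C(X)}&\le q\rms{X},\\
\rms{\C(X)}&\le(1+q)\rms{X},
\end{aligned}
\end{equation}
the first by conditioning on $X$ and the second by the triangle inequality.

The assumptions are those of~\cite{PP}, where the independence in Assumption~\ref{a2} is imposed during the proof.

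\begin{gs}\label{a1}
The function $f:\R^d\to\R$ has an $L$-Lipschitz gradient, and $f^\star=\inf f$ is finite.
\end{gs}

\begin{gs}\label{a2}
Conditioned on the past, $g_{t,1},\dots,g_{t,M}$ are independent, with $\E_tg_{t,i}=\nabla f(x_t)$ and $\E_t\norm{g_{t,i}-\nabla f(x_t)}^2\le\sigma^2$.
\end{gs}

\begin{gs}\label{a3}
For every $t$, $\norm{\nabla f(x_t)}\le\omega$.
\end{gs}

Put $G=\sqrt{\sigma^2+\omega^2}$. A second moment is the squared mean plus the variance, and variances of independent vectors add. Hence
\begin{equation}\label{mom}
\rms{g_{t,i}}\le G,\qquad
\rms{\bar g_t}^2\le\rms{\nabla f(x_t)}^2+\frac{\sigma^2}{M}.
\end{equation}
Integrating $\nabla f$ along a segment gives the usual inequality
\begin{equation}\label{smooth}
f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac L2\norm{h}^2.
\end{equation}

\subsection{Supporting lemma}
Let $u_{t,i}=\eta_{t-1}e_{t,i}$ and $v_t=\eta_{t-1}\tilde e_t$ be the scaled errors. They vanish at $t=0$, and Algorithm~\ref{alg} reads
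\begin{align}
\eta_tp_{t,i}&=u_{t,i}+\eta_tg_{t,i},&
u_{t+1,i}&=\eta_t(p_{t,i}-\Delta_{t,i}),\label{worker}\\
\eta_t\tilde p_t&=v_t+\eta_t\bar\Delta_t,&
v_{t+1}&=\eta_t(\tilde p_t-\tilde\Delta_t).\label{server}
\end{align}
The total error is $z_t=v_t+\bar u_t$.

\begin{lem}\label{virt}
The points $y_t=x_t-z_t$ satisfy $y_0=x_0$ and $y_{t+1}=y_t-\eta_t\bar g_t$.
\end{lem}
\begin{proof}
Averaging \eqref{worker} over $i$ and adding \eqref{server} gives $z_{t+1}=z_t+\eta_t\bar g_t-\eta_t\tilde\Delta_t$. Subtract this from $x_{t+1}=x_t-\eta_t\tilde\Delta_t$, and note that $z_0=0$.
\end{proof}

\section{Simplifying the error bound of Phuong and Phong}\label{secerr}
The next statement takes the place of Theorem 2 of~\cite{PP}.

\begin{thm}[Error bound]\label{err}
For any positive learning rates and any $t\ge0$, we have $\rms{z_t}\le GR_t$.
\end{thm}

\begin{rem}[Numerical check]
Counter-example 3 of~\cite{PP} has $\delta=0.9$, $G=1/4$ and $\eta_0/\eta_1=25$. There $\norm{z_2/\eta_1}^2\approx3.38$. Theorem~\ref{err} bounds this quantity by about $6.02$, and the bound of~\cite{PP} is about $33.55$.
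\end{rem}

\begin{proof}[Proof of Theorem \ref{err}]
Let $a_s=\max_i\rms{u_{s,i}}$ and $b_s=\rms{v_s}$. By \eqref{worker} and \eqref{mom}, every worker has $\rms{\eta_sp_{s,i}}\le a_s+G\eta_s$. Applying \eqref{two} to \eqref{worker} and \eqref{server} then gives
\begin{align*}
a_{s+1}&\le q\,(a_s+G\eta_s),\\
b_{s+1}&\le q\,\big(b_s+(1+q)(a_s+G\eta_s)\big).
\end{align*}
Add $m_{k-1}$ times the first line to the second. Since $m_{k-1}+1+q=m_k$,
\[
b_{s+1}+m_{k-1}a_{s+1}\le q\,(b_s+m_ka_s)+Gm_kq\,\eta_s.
\]
Take $s=t-k$ and multiply by $q^{k-1}$. In terms of $\Phi_k=q^k(b_{t-k}+m_ka_{t-k})$, the result is
\[
\Phi_{k-1}-\Phi_k\le Gm_kq^k\eta_{t-k}\qquad(1\le k\le t).
\]
Sum over $k$. As $\Phi_t=0$, we get $\rms{z_t}\le b_t+a_t=\Phi_0\le GR_t$.
\end{proof}

\begin{rem}[Equality can hold at every step]
Let $d=1$, $\delta\le3/4$ and $\C(x)=(1+q)x$, a compressor of the kind used in the counter-examples of~\cite{PP}. Take exact gradients of the Huber function, $f'(x)=\max\{-1,\min\{1,x\}\}$, so that $L=G=1$. Let $x_0=1$ and $\eta_t=1$ for $t\ge0$.

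Suppose that $f'(x_s)=(-1)^s$ for all $s\le t$, as is true for $t=0$. For these $s$ the algorithm gives
\begin{align*}
p_{s,i}&=(-1)^s\sum_{k=0}^sq^k,\\
\tilde p_s&=(-1)^s(1+q)\sum_{k=0}^s(k+1)q^k.
\end{align*}
The steps $x_{s+1}-x_s=-(1+q)\tilde p_s$ thus alternate in sign and grow in length, starting from length $(1+q)^2>2$. Hence $(-1)^{t+1}x_{t+1}\ge1$, and by induction the supposition holds for every $t$. It follows that $|z_{t+1}|=q\,|p_{t,1}+\tilde p_t|=R_{t+1}$ for every $t$.
\end{rem}

\section{Recovering the convergence theorem of Phuong and Phong}\label{secconv}

\begin{proof}[Proof of Theorem \ref{main}]
Write $N_t=\rms{\nabla f(x_t)}$. Since $\norm{\nabla f(y_t)-\nabla f(x_t)}\le L\norm{z_t}$, Theorem~\ref{err} gives
\begin{align*}
\E\langle\nabla f(y_t),\nabla f(x_t)\rangle
&\ge N_t^2-LGR_tN_t\\
&\ge\tfrac34N_t^2-L^2G^2R_t^2.
\end{align*}
Apply \eqref{smooth} to the step $y_{t+1}=y_t-\eta_t\bar g_t$ of Lemma~\ref{virt} and take expectations. These are finite, because $y_t$ is square integrable and $f$ lies between $f^\star$ and a quadratic. The point $y_t$ is determined before iteration $t$, and $\E_t\bar g_t=\nabla f(x_t)$. So the last display and \eqref{mom} yield
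\begin{multline}\label{descent}
\E f(y_{t+1})\le\E f(y_t)-\eta_t\big(\tfrac34N_t^2-L^2G^2R_t^2\big)\\
+\frac{L\eta_t^2}{2}\Big(N_t^2+\frac{\sigma^2}{M}\Big).
\end{multline}
Multiply by $4$, sum over $t<T$, and use $y_0=x_0$ and $f(y_T)\ge f^\star$:
\[
\sum_{t=0}^{T-1}\eta_t(3-2L\eta_t)N_t^2\le B+4G^2L^2\sum_{t=0}^{T-1}\eta_tR_t^2.
\]
The left-hand side equals $Z\,\E\norm{\nabla f(x_o)}^2$, which proves \eqref{mainbound}.

It remains to compare \eqref{mainbound} with Theorem A. In $V_t$, the term $\alpha^{t-1-s}\eta_s^2$ occurs once for each $j=s,\dots,t-1$. Hence, with all sums over $1\le k\le t$,
\[
U_t=\sum\alpha^{k-1}\eta_{t-k}^2,\qquad V_t=\sum k\alpha^{k-1}\eta_{t-k}^2.
\]
Likewise $R_t=q\,(X+(1+q)Y)$, where
\[
X=\sum q^{k-1}\eta_{t-k},\qquad Y=\sum kq^{k-1}\eta_{t-k}.
\]
Put $r=q^2/\alpha$, so that $1-r=\delta/(2-\delta)$. By Cauchy--Schwarz,
\begin{align*}
X^2&\le U_t\sum r^{k-1}\le\frac{U_t}{1-r},\\
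Y^2&\le V_t\sum kr^{k-1}\le\frac{V_t}{(1-r)^2}.
\end{align*}
Since $q^2=1-\delta$ and $(1+q)^2\le2(1+q^2)=2(2-\delta)$,
\begin{align*}
R_t^2&\le2q^2X^2+2q^2(1+q)^2Y^2\\
&\le\frac{2(1-\delta)(2-\delta)}{\delta}U_t+\frac{4(1-\delta)(2-\delta)^3}{\delta^2}V_t.
\end{align*}
Inserting this into \eqref{mainbound} gives exactly the bound of Theorem A.
\end{proof}

Call $\eta_0,\dots,\eta_{T-1}$ \emph{unimodal} if it is non-decreasing up to some index and non-increasing from that index on. This includes all monotone sequences.

\begin{cor}[The bound of Zheng et al.\ for unimodal rates]\label{uni}
Under the hypotheses of Theorem A, if the learning rates are unimodal, then
\[
\E\norm{\nabla f(x_o)}^2\le\frac BZ+\frac{512(1-\delta)G^2L^2}{\delta^4Z}\sum_{t=0}^{T-1}\eta_t\eta_{t-1}^2.
\]
This implies the inequality stated in Theorem 1 of~\cite{Zheng}, which has $32/\delta^2+512/\delta^4$ in place of $512/\delta^4$.
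\end{cor}

\begin{proof}
The weights in \eqref{R} have total
\[
W=\sum_{k\ge1}m_kq^k=\frac{2q}{(1-q)^2}=\frac{2q(1+q)^2}{\delta^2}\le\frac{8q}{\delta^2},
\]
and Cauchy--Schwarz gives $R_t^2\le W\sum_{k=1}^tm_kq^k\eta_{t-k}^2$.

Let $0\le s<t<T$. By unimodality, $\eta_{s+1}$ and $\eta_{t-1}$ are both at least $\min\{\eta_s,\eta_t\}$. So $\eta_t\le\eta_{s+1}$ or $\eta_s\le\eta_{t-1}$, and in either case
\[
\eta_t\eta_s^2\le\eta_{s+1}\eta_s^2+\eta_t\eta_{t-1}^2.
\]
Take $s=t-k$ and sum over $t$, and then over $k$ with weights $m_kq^k$. This gives
\[
\sum_{t=0}^{T-1}\eta_tR_t^2\le2W^2\sum_{t=0}^{T-1}\eta_t\eta_{t-1}^2.
\]
As $8W^2\le512(1-\delta)/\delta^4$, the claim follows from \eqref{mainbound}.
\end{proof}

\section{Conclusion}
In the root-mean-square norm, the worker and server errors of dist-EF-SGD are controlled by one telescoping sum, whatever the learning rates. Together with the usual descent step, this proves the convergence theorem of Phuong and Phong in a stronger form.

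\end{document}
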